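# Selecting N α-Vectors in Fixed Dimension with ETH-Optimal Dependence on the Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP solution is easier to explain when it has few α-vectors. Given a set Γ of α-vectors, the algorithm α-min-2-p of Dujardin, Dietterich, and Chadès keeps at most N of them, with a worst-case loss within p of the best possible. Its time bound is exponential in both N and |Γ|. We give an algorithm, α-split, with the same guarantee. For every fixed number of states |S| ≥ 3, it takes polynomial time plus $2^{O((D/p)^{|S|/2-1})}$, where D is the diameter of Γ in the maximum norm. The exponential term involves neither N nor |Γ|. Its exponent is optimal up to a constant factor under the Exponential Time Hypothesis (ETH). The algorithm also handles arbitrarily many states when Γ has fixed dimension.

## Introduction

Managers who receive advice from a Partially Observable Markov Decision Process (POMDP) need to be able to inspect it, yet solvers often return hundreds of α-vectors. Dujardin, Dietterich, and Chadès (2017) therefore introduced N-POMDPs, in which a solution may use only N vectors. Their main guarantee (their Proposition 3) concerns the compression of a given solution Γ. The algorithm α-min-2-p selects at most N vectors whose largest loss over all beliefs is within p of the optimum. Up to polynomial factors, its time bound is $|\Gamma|^N2^{|\Gamma|}$, and the authors leave a better bound to future work.

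We determine how the cost of this guarantee depends on the precision, under ETH, when the dimension of Γ is at most a constant $d\ge2$. This dimension never exceeds $|S|-1$. Let $D$ be the diameter of Γ and $n$ the input length. Our algorithm α-split runs in time

$$2^{O((D/p)^{(d-1)/2})}+\mathrm{poly}(n)$$

(Theorem 1). Under ETH, no algorithm runs in time $2^{o((D/p)^{(d-1)/2})}\mathrm{poly}(n)$, even when $|S|=d+1$ (Theorem 2).

The algorithm cuts the belief space recursively and guesses the vectors used on each cut. These vectors may be useful on long, thin regions, and naming them one by one would cost a logarithmic factor in the exponent. We show that adequate substitutes for all of them can be described together in $O((D/p)^{(d-1)/2})$ bits.

We begin with the problem and earlier work. We then develop α-split, prove the lower bound, and discuss the limits of both results.

## POMDPs, N-POMDPs and the selection problem

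### N-POMDPs

Consider a POMDP with states $S$, actions $A$ and observations $O$, and let $B$ be the simplex of beliefs over $S$. A finite set $\Gamma\subset\mathbb Q^S$ of α-vectors defines the value function $V_\Gamma(b)=\max_{\alpha\in\Gamma}\alpha\cdot b$. More generally, $V_X$ denotes the pointwise maximum of a set $X$ of functions, with $V_\emptyset=-\infty$.

For $N\ge1$ we study Problem 1, which is Problem 8 of Dujardin, Dietterich, and Chadès (2017):

$$g^*=\min_{\tilde\Gamma\subseteq\Gamma,\ |\tilde\Gamma|\le N}\mathrm{gap}(\tilde\Gamma),\qquad \mathrm{gap}(\tilde\Gamma)=\max_{b\in B}\,[V_\Gamma(b)-V_{\tilde\Gamma}(b)].\tag{1}$$

To solve it *within precision* $p$ is to return at most $N$ vectors of Γ with gap at most $g^*+p$. The gap of a given subset can be evaluated with $|\Gamma|$ linear programs.

**Definition 1.** The *diameter* of Γ is $D=\max_{\alpha,\alpha'\in\Gamma}|\alpha-\alpha'|_\infty$. The *dimension* of Γ is the dimension of the span of the differences $\alpha-\alpha'$, modulo constant vectors.

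Any single vector has gap at most $D$, so we assume $0<p\le D$. Hidden constants and polynomials may depend on $d$ and on nothing else.

### Related work

Ferrer-Mestres et al. (2021) carried the N-POMDP approach over to mixed observability. Problem 1 is also the absolute-error form of regret minimization in databases (Nanongkai et al. 2010), whose two-attribute case is solvable in polynomial time. In higher dimensions, hitting-set methods relax the budget to $O(N\log N)$ vectors (Clarkson 1993; Agarwal et al. 2017).

When the budget must be respected, the best dependence on $p$ that we can derive from earlier work is the following.

- Coresets achieve gap $p$ with $O((D/p)^{d/2})$ vectors (Agarwal, Har-Peled, and Varadarajan 2004; Agarwal et al. 2017). For smaller $N$, exhaustive search over rounded vectors gives the exponent $(D/p)^{d/2}\log(D/p)$.
- For $d=2$, one can discretize and apply the algorithm of Bringmann et al. (2019) for covering by half-spaces in $\mathbb R^3$. This gives the exponent $\sqrt{D/p}\,\log(D/p)$.

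Theorem 1 divides the exponent by $\sqrt{D/p}\,\log(D/p)$ for $d\ge3$ and removes the logarithm for $d=2$.

Geometric divide and conquer is well established for Euclidean $k$-center (Agarwal and Procopiuc 2002), with lower bounds by Chitnis and Saurabh (2022) and Blank et al. (2026). It is also well established for fat objects (de Berg et al. 2018). The regions in Problem 1 need not be fat.

To handle them, we use norms whose unit balls are Macbeath regions, and nested nets like those of Arya, da Fonseca, and Mount (2017) and Abdelkader and Mount (2026). Our counting argument adapts the packing idea of Dudley (1974), using the point-plus-gradient map of Minty (1962). The lower bound follows the grid-wiring strategy of Marx and Sidiropoulos (2014) and de Berg et al. (2018).

## The α-split algorithm

Fix $d\ge2$, put $r=d+1$, and suppose that Γ has dimension at most $d$.

### Reduction to a cube

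We first move to coordinates in which a constant additive error is acceptable. Fix $\alpha^\circ\in\Gamma$ and an integer $m\ge1$, and put $\delta=4dD/m$.

**Proposition 1.** *In time $\mathrm{poly}(n,m)$ one can compute an affine map $\xi:B\to[0,m]^d$ and affine functions $\hat\alpha$ on $\mathbb R^d$, for $\alpha\in\Gamma$, such that $|\nabla\hat\alpha|_1\le1$ and*

$$\left|\hat\alpha(\xi(b))-(\alpha-\alpha^\circ)\cdot b/\delta\right|\le2\qquad(b\in B).$$

*The set $G$ of distinct functions $\hat\alpha$ has $m^{O(1)}$ elements, each with $O(\log m)$-bit coefficients.*

*Proof.* Fix $s^\circ\in S$. The matrix $W_{\alpha,s}=(\alpha-\alpha^\circ)(s)-(\alpha-\alpha^\circ)(s^\circ)$ has rank $k\le d$ and entries in $[-2D,2D]$. We use the standard maximum-determinant basis. Take $k$ independent rows, and find by enumeration the columns $s_1,\dots,s_k$ of largest absolute determinant on these rows. By Cramer's rule,

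$$W_{\alpha,s}=\sum_{i\le k}\lambda_i(s)W_{\alpha,s_i},\qquad|\lambda_i(s)|\le1,$$

on the chosen rows, and hence on all rows. Set $\lambda_i=0$ for $i>k$, and $\xi_i(b)=m(1+\lambda_i\cdot b)/2$. Then

$$(\alpha-\alpha^\circ)\cdot b=(\alpha-\alpha^\circ)(s^\circ)+\sum_{i\le k}W_{\alpha,s_i}\,(2\xi_i(b)/m-1).$$

After division by δ, this affine function of ξ has slopes in $[-1/d,1/d]$ and constant term in $[-m,m]$. Round the slopes toward zero to multiples of $1/(dm)$, and round the constant term to an integer. The error on the cube is at most 2. □

Until we return to Γ, the letters α, β, γ denote elements of $G$. They are 1-Lipschitz in the maximum norm.

### Few vectors cross a typical hyperplane

A *box* is an axis-parallel box in $[0,m]^d$ with integer corners and nonempty interior. Let $Q$ be a box whose longest side has length $h$ and lies along axis $j$.

Let $X\subseteq G$, and write $f_\alpha=V_X-\alpha$ for $\alpha\in X$. These functions are nonnegative, convex and 2-Lipschitz. Assume that every *cell* $\{x\in Q:f_\alpha(x)=0\}$ is nonempty. For $\eta\ge1$, define the convex body

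$$K_\alpha(\eta)=\{x\in Q:f_\alpha(x)\le2\eta\}.$$

Call α and β *η-close* if

$$\tfrac12\le\frac{\eta+f_\alpha}{\eta+f_\beta}\le2\quad\text{throughout }Q.$$

**Proposition 2.** *Let $1\le\eta\le8h$, and let $Y\subseteq X$ contain no two distinct η-close elements. Let $I_\alpha$ be the projection of $K_\alpha(\eta)$ on axis $j$. Then*

$$\sum_{\alpha\in Y}|I_\alpha|=O\big(h\,(h/\eta)^{(d-1)/2}\big).$$

*Proof.* Write $K_\alpha=K_\alpha(\eta)$, let $c_\alpha$ be its centroid, and call $(c_\alpha+K_\alpha)/2$ its *core*. We use the classical inclusion $-(K_\alpha-c_\alpha)\subseteq d(K_\alpha-c_\alpha)$. For an affine function φ that is nonnegative on $K_\alpha$, it gives

$$\max_{K_\alpha}\varphi\le r\,\varphi(c_\alpha)\le2r\,\varphi(x)\quad\text{for every }x\text{ in the core}.\tag{2}$$

The core projects to an interval of length $|I_\alpha|/2$. By integration along axis $j$, it suffices to show that each hyperplane $H=\{x_j=\theta\}$ meets the cores of $O((h/\eta)^{(d-1)/2})$ elements of $Y$.

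For each such element α, choose a point $x_\alpha\in H$ of its core. Let $z_\alpha$ be $x_\alpha+h\nabla\alpha$ with coordinate $j$ deleted. These points lie in a $(d-1)$-dimensional cube of side $3h$. Divide this cube into $O((h/\eta)^{(d-1)/2})$ pieces of Euclidean diameter at most $2\sqrt{h\eta}$. We show that each piece receives $O(1)$ elements.

Suppose that α and β fall in the same piece. Coordinate $j$ of $x_\alpha-x_\beta$ vanishes, so the inequality $y\cdot y'\le|y+y'|_2^2/4$ gives

$$h(\nabla\alpha-\nabla\beta)\cdot(x_\alpha-x_\beta)\le|z_\alpha-z_\beta|_2^2/4\le h\eta.$$

Therefore

$$f_\beta(x_\alpha)+f_\alpha(x_\beta)=f_\alpha(x_\alpha)+f_\beta(x_\beta)+(\nabla\alpha-\nabla\beta)\cdot(x_\alpha-x_\beta)\le5\eta.$$

The affine function $\alpha-\beta+2\eta=f_\beta-f_\alpha+2\eta$ is thus at most $7\eta$ at $x_\alpha$. It is nonnegative on $K_\alpha$, so (2) yields $|\alpha-\beta|\le14r\eta$ on $K_\alpha$.

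We extend this bound to any $x\in Q$. Take a zero $x^\circ\in Q$ of $f_\alpha$, and put $\lambda=\eta/(\eta+f_\alpha(x))$. By convexity, $x^\circ+\lambda(x-x^\circ)\in K_\alpha$. Extrapolating from this point and $x^\circ$ gives

$$|(\alpha-\beta)(x)|\le28r\eta/\lambda=28r(\eta+f_\alpha(x)).$$

Put $\kappa=28r+1$. Then $\eta+f_\beta\le\kappa(\eta+f_\alpha)$ on $Q$, and the same holds with α and β exchanged.

Now fix α in the piece. Equip the $r$-dimensional space of affine functions with the norm $\|\ell\|=\max_Q|\ell|/(\eta+f_\alpha)$. Every element in the piece is within distance κ of α. If two of them satisfy $\|\beta-\beta'\|\le1/\kappa$, then

$$|f_\beta-f_{\beta'}|\le(\eta+f_\alpha)/\kappa\le\min(\eta+f_\beta,\ \eta+f_{\beta'}),$$

so they are η-close and hence equal. Comparing volumes of balls bounds the number of elements in the piece by $(1+2\kappa^2)^r$. □

### Listing the vectors used on a cut

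Suppose $h\ge2$. An *admissible cut* is a hyperplane $x_j=\theta$, with θ an integer, that divides $Q$ into boxes $Q^-,Q^+$ of length at most $2h/3$ along axis $j$. There are at least $h/6$ admissible cuts.

We now define a list of candidate sets that does not depend on $X$. Let $L$ be the least integer with $4^L\ge2h$. Let $c_1$ be a constant depending only on $d$, fixed in the proof below. A *code* for $Q$ consists of:

- an element $\ell_0\in G$;
- an ordered rooted tree with at most $c_1h^{(d-1)/2}$ nodes and all leaves at depth $L$;
- for each edge, an invertible $r\times r$ matrix $T$ and a vector $\tau\in\mathbb R^r$, whose entries are multiples of $1/(32r^2)$ in $[-4,4]$.

To decode it, give each node a *label* $(\ell,E)$. Here ℓ is an affine function, and $E$ is a linear bijection from $\mathbb R^r$ to the space of affine functions. The root has label $(\ell_0,E_Q)$, where

$$E_Qz=4^L\Big(z_0+\sum_{i=1}^dz_i\bar x_i\Big)$$

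and $\bar x_i$ is coordinate $i$ rescaled affinely to range over $[-1,1]$ on $Q$. An edge $(T,\tau)$ takes the parent's label $(\ell',E')$ to the child's label $(\ell'+E'\tau,\ E'T)$. A leaf labelled $(\ell,E)$ outputs an element $\gamma\in G$ minimizing $|E^{-1}(\gamma-\ell)|_\infty$.

Let $\mathcal F(Q)$ consist of the empty set and the output sets of all codes. There are at most $4^k$ ordered trees with $k$ nodes, and the edge alphabet has constant size. Hence there are $|G|\,2^{O(h^{(d-1)/2})}$ codes. Each can be decoded in time $m^{O(1)}$.

**Proposition 3.** *Let $c=16r+1$. For every $X\subseteq G$ there are an admissible cut, a set $F\in\mathcal F(Q)$ and sets $X^-,X^+\subseteq X$ such that*

$$|F|+|X^-|+|X^+|\le|X|$$

*and, for each sign and each $x\in Q^\pm$,*

$$V_{X^\pm}(x)=V_X(x)\qquad\text{or}\qquad V_F(x)\ge V_X(x)-c.$$

*Proof.* The case $X=\emptyset$ is trivial. Otherwise, delete the elements with empty cells, which leaves $V_X$ unchanged on $Q$.

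*Nested nets.* Put $Y_{-1}=X$. For $i=0,\dots,L$, let $Y_i$ be a maximal subset of $Y_{i-1}$ with no two distinct $4^i$-close elements. Assign to each element of $Y_{i-1}$ a $4^i$-close parent in $Y_i$. Each $\alpha\in X$ then has ancestors $\alpha_0,\dots,\alpha_L$. Since $0\le f_\alpha\le2h\le4^L$ on $Q$, all elements are $4^L$-close, so $|Y_L|=1$.

At a point $x$ in the cell of α, closeness gives $f_{\alpha_0}(x)\le1$ and $f_{\alpha_i}(x)\le4^i+2f_{\alpha_{i-1}}(x)$. By induction, $f_{\alpha_i}(x)\le2\cdot4^i$. Thus $K_{\alpha_i}(4^i)$ contains the cell of α.

*Choice of the cut.* The projection $I$ of any $K_\beta(4^i)$ on axis $j$ has length at least 1, because $f_\beta$ is 2-Lipschitz and has a zero in $Q$. So $I$ contains at most $2|I|$ integers. Since $4^L<8h$, Proposition 2 applies at every level.

Count the pairs $(\beta,i)$ with $\beta\in Y_i$ and $K_\beta(4^i)$ meeting the cut. Summed over all admissible cuts, their number is

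$$O\Big(\sum_{i=0}^Lh\,(h/4^i)^{(d-1)/2}\Big)=O\big(h\cdot h^{(d-1)/2}\big).$$

Some admissible cut therefore has at most $c_1h^{(d-1)/2}$ such pairs. This fixes $c_1$.

Let $X^0$ consist of the elements whose cells meet this cut. Every other cell is convex, so it lies strictly on one side. This defines $X^-$ and $X^+$. The pairs $(\alpha_i,i)$, for $\alpha\in X^0$ and $0\le i\le L$, form a tree with its root at level $L$. It has at most $c_1h^{(d-1)/2}$ nodes and at most $|X^0|$ leaves, all at level 0.

*Encoding the tree.* For a node $v=(\beta,i)$, put $w_v=4^i+f_\beta$ and $\|\ell\|_v=\max_Q|\ell|/w_v$. Let $v'=(\beta',i+1)$ be its parent. The function $4^{i+1}+f_\beta$ lies between $w_v$ and $4w_v$. By closeness, it also lies between $w_{v'}/2$ and $2w_{v'}$. Consequently,

$$\|\cdot\|_{v'}\le2\|\cdot\|_v,\qquad\|\cdot\|_v\le8\|\cdot\|_{v'},\qquad\|\beta-\beta'\|_{v'}\le1.\tag{3}$$

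Say that a label $(\ell,E)$ *fits* $v=(\beta,i)$ if

$$\|\ell-\beta\|_v\le1\qquad\text{and}\qquad\tfrac12|z|_\infty\le\|Ez\|_v\le2r|z|_\infty\quad\text{for all }z.$$

We construct a code in which every label fits. Let $\ell_0$ be the element of $Y_L$. At the root, $4^L\le w_v\le2\cdot4^L$ and $\max_Q|E_Qz|=4^L|z|_1$, so the root label fits.

Suppose that $(\ell',E')$ fits the parent $v'$ of $v=(\beta,i)$. Auerbach's lemma provides a linear bijection $U$ with $|z|_\infty\le\|Uz\|_v\le|z|_1$ for all $z$. Write

$$U=E'T_0,\qquad\beta=\ell'+E'\tau_0.$$

By (3), the images under $U$ of the coordinate vectors have $v'$-norm at most 2, and so does $\beta-\ell'$. All entries of $T_0$ and $\tau_0$ therefore lie in $[-4,4]$. Round them to the nearest multiples of $1/(32r^2)$, obtaining $T$ and τ. Since $\|E'z\|_v\le16r|z|_\infty$,

$$\|(E'T-U)z\|_v\le16r\cdot\frac r{32r^2}|z|_\infty=\tfrac12|z|_\infty,\qquad\|\ell'+E'\tau-\beta\|_v\le\frac{16r}{32r^2}\le1.$$

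Hence $T$ is invertible and the new label fits $v$.

*The decoded set.* Let $F$ be the output of this code. Then $|F|\le|X^0|$, which gives the size bound.

A point $x\in Q^\pm$ lies in the cell of some $\alpha\in X^\pm\cup X^0$. If $\alpha\in X^\pm$, the first alternative holds. Otherwise, consider the leaf $v=(\alpha_0,0)$, with label $(\ell,E)$ and output γ. Since the label fits, $|E^{-1}(\alpha_0-\ell)|_\infty\le2$. By minimality, γ satisfies the same bound. Thus $|E^{-1}(\gamma-\alpha_0)|_\infty\le4$ and $\|\gamma-\alpha_0\|_v\le8r$. Finally, $f_{\alpha_0}(x)\le1$ and $w_v(x)\le2$, so

$$\gamma(x)\ge\alpha_0(x)-16r\ge V_X(x)-c.\qquad\square$$

### The recursion

Call a unit box *active* if it meets $\xi(B)$, which a linear program can decide. Its *test point* is its coordinatewise lowest corner. Given a threshold $g\ge0$, a set $P\subseteq G$ *serves* the unit box if $V_P\ge V_G-g$ at the test point.

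**Algorithm 1** α-split

```
procedure SPLIT(Γ, N, p)
    m ← ⌈4d(c+13)D/p⌉
    compute ξ, G and the active unit boxes
    for g = 0, 1, 2, ... do
        Z ← COVER([0,m]^d, ∅, g)
        if |Z| ≤ N then
            return one preimage in Γ of each element of Z

procedure COVER(Q, P, g)
    if Q is a unit box then
        if Q is inactive or served by P then return ∅
        return {an element of G that is largest at the test point}
    for each admissible cut (Q⁻, Q⁺) and each F in 𝓕(Q) do
        form F ∪ COVER(Q⁻, P ∪ F, g) ∪ COVER(Q⁺, P ∪ F, g)
    return a smallest set formed
```

**Theorem 1.** *Fix $d\ge2$. When Γ has dimension at most $d$, Algorithm 1 solves Problem 1 within precision $p$. It is deterministic, takes time*

$$2^{O((D/p)^{(d-1)/2})}+\mathrm{poly}(n),$$

*and uses space polynomial in $n$ and $D/p$.*

*Proof.* By induction, $P\cup\mathrm{COVER}(Q,P,g)$ serves every active unit box in $Q$. The following claim controls the size of the output.

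*Claim.* Suppose that $X\subseteq G$ satisfies $V_X\ge V_G-g+c$ at the test point of every active unit box in $Q$ not served by $P$. Then $|\mathrm{COVER}(Q,P,g)|\le|X|$.

If $Q$ is a unit box, an element is returned only when the hypothesis forces $X\ne\emptyset$. For a larger box, take the cut and the sets $F,X^\pm$ of Proposition 3. Let $x$ be the test point of an active unit box in $Q^\pm$ not served by $P\cup F$. Then

$$V_F(x)<V_G(x)-g\le V_X(x)-c,$$

so $V_{X^\pm}(x)=V_X(x)$. The hypothesis therefore holds for $(Q^\pm,P\cup F,X^\pm)$. By induction, one of the sets formed has size at most $|F|+|X^-|+|X^+|\le|X|$. This proves the claim.

*Precision.* Let $X\subseteq G$ be the image of a nonempty set $\tilde\Gamma\subseteq\Gamma$. By Proposition 1,

$$\Big|\max_{\xi(B)}(V_G-V_X)-\mathrm{gap}(\tilde\Gamma)/\delta\Big|\le4.\tag{4}$$

Also, $V_G-V_X$ varies by at most 2 on a unit box. For the image $X$ of an optimal solution, we thus have $V_G-V_X\le g^*/\delta+6$ at the test points of all active boxes. By the claim, the loop stops at some $g\le g^*/\delta+c+7$.

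The final set $Z$ serves every active box, so $V_G-V_Z\le g+2$ on $\xi(B)$. By (4), the returned set has gap at most

$$\delta(g+6)\le g^*+(c+13)\delta\le g^*+p.$$

*Complexity.* We have $m=O(D/p)$. Since $g^*\le D$, only $O(m)$ thresholds are tried. Each cut is made on a longest side, so a box at depth $i$ has longest side at most $m(2/3)^{\lfloor i/d\rfloor}$. The depth is therefore $O(\log m)$.

A call with longest side $h$ makes $m^{O(1)}2^{O(h^{(d-1)/2})}$ recursive calls, with $m^{O(1)}$ overhead for each. Multiplying over the depths and summing the geometric series in the exponent gives

$$m^{O(\log m)}\,2^{O(m^{(d-1)/2})}=2^{O(m^{(d-1)/2})},$$

because $d\ge2$. Preprocessing costs $\mathrm{poly}(n,m)\le\mathrm{poly}(n)+\mathrm{poly}(m)$. Enumerating the codes one at a time gives the space bound. □

The same guarantee holds for one Bellman backup, where Γ is implicit. This is Problem 6 of Dujardin, Dietterich, and Chadès (2017), which their α-min-2-solve treats heuristically. Let $r_a$ be the reward vector of action $a$, let $M_{a,o}$ be its joint transition and observation matrix, and let Γ′ be the set of vectors at the next time step.

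**Corollary 1.** *Fix $|S|\ge3$. Let Γ consist of all vectors $r_a+\sum_{o\in O}M_{a,o}^\top\alpha^o$ with $a\in A$ and $\alpha^o\in\Gamma'$. Given only the POMDP and Γ′, Problem 1 for Γ can be solved within precision $p$ in time $2^{O((D/p)^{|S|/2-1})}+\mathrm{poly}(n)$.*

*Proof.* We use the usual trimming of partial sums. For each action, add the terms one observation at a time. After each addition, keep one partial sum per cell of a grid of side $p/(3|O|)$. Two partial sums at the same stage differ by at most $D$, since both can be completed with the same terms. So at most $(3|O|D/p+2)^{|S|}$ sums are kept at each stage.

We obtain $\Gamma_0\subseteq\Gamma$ such that every vector of Γ is within $p/3$ of a vector of $\Gamma_0$. The optimum for $\Gamma_0$ is then at most $g^*+p/3$, and $V_\Gamma\le V_{\Gamma_0}+p/3$. Apply Theorem 1 to $\Gamma_0$ with precision $p/3$. □

## A matching lower bound

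By the sparsification lemma, ETH implies that 3-SAT cannot be decided in time $2^{o(\nu)}$, where ν counts both variables and clauses (Impagliazzo, Paturi, and Zane 2001). We allow clauses with fewer than three literals. We may then assume that each variable occurs at most three times: replace its occurrences by copies joined in a cycle of implications, which increases ν by only a constant factor.

### Drawing a formula in a grid

**Proposition 4.** *Fix $d\ge2$. Such a formula can be drawn in polynomial time in a cube of $\mathbb Z^d$ of side $O(\nu^{1/(d-1)})$, as follows. Variables and clauses are distinct grid points. Each occurrence is a grid path, called a wire, from its variable to its clause. Wires meet only at common endpoints or at crossings, where exactly two wires pass straight through in different directions.*

*Proof.* Choose a multiple $k$ of 3 with $k^{d-1}\ge3\nu$ and $k=O(\nu^{1/(d-1)})$. Regard the last coordinate as height. Place a vertical *track* above each point $2y$ with $y\in\{1,\dots,k\}^{d-1}$, and group the tracks into consecutive triples along the first axis.

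Give each variable its own triple at the bottom and each clause its own triple at the top. Place it on the middle track, so that it reaches the outer tracks by horizontal paths. Assign to each occurrence its own bottom track and its own top track in the appropriate triples. Extend this assignment to a permutation of the tracks.

Any permutation of the grid $\{1,\dots,k\}^{d-1}$ can be carried out in $O(k)$ rounds, each exchanging disjoint pairs of neighbors. This follows from the bounds $rt(P_k)\le k$ and $rt(G_1\times G_2)\le2rt(G_1)+rt(G_2)$ on the routing numbers of paths and Cartesian products (Alon, Chung, and Graham 1994). The rounds are found in polynomial time by odd-even sorting and bipartite matching.

Give each round height 4. Draw an exchange in the plane of its two tracks, using the paths

$$(0,0),(0,2),(2,2),(2,4)\qquad\text{and}\qquad(2,0),(2,1),(1,1),(1,3),(0,3),(0,4).$$

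They meet only in a crossing at $(1,2)$, and different exchanges in a round are disjoint. Keep the paths that correspond to occurrences. □

Call the grid points used by the drawing *nodes*. An *option* of a node assigns 0 or 1 to each incident wire edge:

- A variable has one option per truth value. It gives 1 exactly to the wires whose literals are true.
- A clause has one option per wire. It gives 0 to that wire and 1 to the others.
- Any other node gives one 0 and one 1, in either order, to the two edges of each wire through it.

A choice of one option per node is *valid* if no wire edge receives 0 from both ends.

A valid choice exists exactly when the formula is satisfiable. Indeed, in a valid choice, the 0 at a clause propagates along its wire and forces a 1 at the variable. Conversely, given a satisfying assignment, let each clause give its 0 to a true literal. Let interior nodes point their 1 toward the clause on wires of true literals, and toward the variable on the other wires.

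Each option is interpolated at the midpoints of its edges by a rational affine function π. At a crossing, this holds because both pairs of opposite values average $1/2$. At any other node there are at most three midpoints, and they are affinely independent.

### From the drawing to α-vectors

**Theorem 2.** *Fix $d\ge2$. Under ETH, no algorithm solves Problem 1 within precision $p$ on all instances with $|S|=d+1$ in time $2^{o((D/p)^{(d-1)/2})}\,\mathrm{poly}(n)$.*

*Proof.* Transform the drawing and its functions π by the invertible linear map

$$e_1\mapsto(1,\dots,1),\qquad e_i\mapsto(1,\dots,1)-2e_i\quad(i\ge2).$$

The ends of a wire edge now differ by a vector in $\{-1,1\}^d$. The difference of any two nodes has all its coordinates of the same parity. After an integer translation, the nodes lie in $\{1,\dots,k-1\}^d$ for some $k=O(\nu^{1/(d-1)})$.

Call the points of $\{0,\dots,k\}^d$ *sites*. Give each site that is not a node the single option $\pi=0$. Up to translation, only finitely many functions π are needed. So there is an integer $C\ge1$, depending only on $d$, such that every option π of a site $u$ has $|\pi(u)|\le C$ and is $C$-Lipschitz in the maximum norm. Put

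$$t=4C+1,\qquad\mu=11C^2,\qquad\ell_u(x)=\mu(2u\cdot x-|u|_2^2),\qquad\Phi=\max_{\text{sites }u}\ell_u.$$

For a wire edge $uu'$ with midpoint $v$, put $\psi_v=(\ell_u+\ell_{u'})/2$.

The instance has an *option vector* $\ell_u+\pi$ for each option π of each site $u$, and a *test vector* $\psi_v+t$ for each wire edge. The budget $N$ is the number of sites. Identify $B$ with the simplex $\{x\ge0:\sum_ix_i\le dk\}$, which contains all sites. Represent each affine function by its values at the $d+1$ vertices. This defines Γ, with $D=O(k^2)$.

*Estimates.* For a node $u$, comparison with the sites $u\pm e_i$ gives

$$\Phi(x)-\ell_u(x)\ge\mu(2|x-u|_\infty-1).\tag{5}$$

Together with $|\pi(x)|\le C(1+|x-u|_\infty)$, this yields three facts.

(a) Every option vector is at most $\Phi+2C$ everywhere. An option vector of a node $u$ is at most $\Phi-\mu+2C$ wherever $|x-u|_\infty\ge1$.

(b) At a site, the option vectors of all other sites are at most $\Phi-\mu+2C$. For options of nodes this follows from (a). For the others, use $\Phi(u')-\ell_u(u')=\mu|u-u'|_2^2$.

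(c) If $\tilde\Gamma$ contains an option vector of every site, then $V_{\tilde\Gamma}\ge\Phi-2C$. Indeed, if a node attains Φ at $x$, then (5) puts it within distance $1/2$ of $x$.

Let $v$ be the midpoint of a wire edge $uu'$. Its nearest sites are the points $v+\sigma/2$ with $\sigma\in\{-1,1\}^d$, and $\ell_{v+\sigma/2}(x)=\psi_v(x)+\mu\,\sigma\cdot(x-v)$. Hence

$$\Phi(x)\ge\psi_v(x)+\mu|x-v|_1,\qquad\Phi(v)=\psi_v(v).\tag{6}$$

By parity, $u$ and $u'$ are the only nodes among these sites. All other nodes are at distance more than 1 from $v$ in the maximum norm.

*If the formula is satisfiable, then $g^*\le t-1/4$.* Let $\tilde\Gamma$ contain one option vector per site, following a valid choice. By (a) and (c), every option vector exceeds $V_{\tilde\Gamma}$ by at most $4C=t-1$.

Consider a test vector $\psi_v+t$. If $|x-v|_1\ge1/(4C)$, then (c) and (6) give

$$V_{\tilde\Gamma}(x)\ge\psi_v(x)+\frac{\mu}{4C}-2C\ge\psi_v(x)+\frac14.$$

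Otherwise, average the two vectors chosen at the ends of the edge. Their options satisfy $\pi(v)+\pi'(v)\ge1$, so

$$V_{\tilde\Gamma}(x)\ge\psi_v(x)+\frac12-C|x-v|_\infty\ge\psi_v(x)+\frac14.$$

Thus $\mathrm{gap}(\tilde\Gamma)\le t-1/4$.

*If $|\tilde\Gamma|\le N$ and $\mathrm{gap}(\tilde\Gamma)<t$, then the formula is satisfiable.* At a site $u$ we have $V_\Gamma(u)\ge\Phi(u)-C$. Every midpoint $v$ has $|u-v|_1\ge d/2\ge1$. By (b) and (6), every vector other than the option vectors of $u$ has value at most $\Phi(u)-\mu+t$ at $u$. Since $\mu\ge2t+C$, the set $\tilde\Gamma$ must contain an option vector of $u$.

These inequalities also show that no vector is an option vector of two sites. The budget therefore forces $\tilde\Gamma$ to consist of exactly one option vector per site.

Suppose that an edge with midpoint $v$ receives 0 from both ends. The vectors chosen at its ends equal $\Phi(v)$ at $v$. Those chosen at other nodes are smaller there by (a), and the remaining ones are at most Φ. But $V_\Gamma(v)\ge\Phi(v)+t$ by (6), which contradicts $\mathrm{gap}(\tilde\Gamma)<t$. So the choice is valid.

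*Conclusion.* Solve the instance within precision $p=1/8$ and evaluate the gap of the answer. It is below $t$ exactly when the formula is satisfiable. The instance has polynomial size, and

$$(D/p)^{(d-1)/2}=O(k^{d-1})=O(\nu).$$

The stated running time would therefore decide satisfiability in time $2^{o(\nu)}$. □

**Remark.** Some restriction on the dimension is necessary, by the classical reduction from Dominating Set to $k$-center (Hsu and Nemhauser 1979). Take the vertices of a graph as states, and put $\alpha_v(s)=-\min(\mathrm{dist}(v,s),2)$, so that $D\le2$. A dominating set has gap at most 1, and any other nonempty set has gap 2. In unrestricted dimension, Problem 1 is thus NP-hard already for $p=1/2$ and $D/p\le4$.

## Discussion

In fixed dimension, α-split gives the guarantee of α-min-2-p at a cost that is exponential only in a power of $D/p$. With three states the exponent is $O(\sqrt{D/p})$, and with four it is $O(D/p)$. Under ETH these exponents are optimal up to constant factors, as is the exponent for every larger fixed number of states.

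These are worst-case results, and we report no experiments. The hidden constants grow quickly with $d$. When $d$ is large or $p$ is very small, enumerating subsets or running α-min-2-p can be faster. As with α-min-2-p, the guarantee concerns the gap between two value functions. It does not assert near-optimality among all policies with $N$ vectors per time step.

Two questions remain open. One is the best running time as a joint function of $N$ and $D/p$ when $N$ is small. The other is whether the same exponent can be reached when the vectors of all time steps are optimized together.
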